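# Exact Stability Thresholds for Opinion Dynamics with Topic-Specific Influence Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** People rarely trust the same advisers on every subject. The multidimensional Friedkin–Johnsen model of Parsegov, Proskurnikov, Tempo and Friedkin nevertheless uses one influence network for all topics. The topics are coupled by a real matrix $C$, and stability depends on $C$ only through its spectral radius.

In this paper, we ask what replaces the spectral radius when every topic has its own network. Suppose that the total weight accorded to any one agent on any one topic is at most $K$. For irreducible $C$, we prove that the worst spectral radius over all such networks, of all sizes, equals
$$\min_{2\le s\le\infty}K^{1/s}\inf_D\|DCD^{-1}\|_s,$$
where $D$ runs over positive diagonal matrices. Undirected weighted networks give the same value. It reaches $\rho(|C|)$ exactly when $\log K$ is at least a conditional entropy determined by $C$. Below the resulting stability threshold, bounded prejudices can still produce final opinions that grow as a power of the number of agents. We find the exact exponent when the susceptibilities are bounded by some $\lambda<1$.

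## I. Introduction

Opinions on related issues are formed together. A person who revises a view on the climate may also revise a view on taxation, although the first revision was prompted by a scientist whose advice on taxes that person would never seek. Two structures are involved in such a process: the logic that links the topics, and the social ties along which each topic is discussed.

In the Friedkin–Johnsen (FJ) model [1], agents average scalar opinions using a row-stochastic matrix $W$. A diagonal matrix $\Lambda$ of susceptibilities determines how far they depart from their prejudices. Parsegov, Proskurnikov, Tempo and Friedkin [2], [3] extended this model to interdependent topics by means of a matrix $C$ of *multi-issues dependence structure* (MiDS), whose entries may have either sign. Their system matrix is $\Lambda W\otimes C$, so stability is equivalent to $\rho(\Lambda W)\rho(C)<1$. Later work has treated continuous time [4], agent-dependent MiDS matrices [5] and evolving self-appraisals [6].

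The product criterion relies on all topics sharing one network. Topic-specific networks appear in the multilayer model of Abedinzadeh and Akyol [7], who give sufficient conditions for convergence when the couplings between topics are non-negative and sum to one. With signed couplings, a new question arises. The spectral radius of $C$ may be small because contributions of opposite signs cancel. *How much of this cancellation survives when the contributions reach an agent from different people?*

The closest results come from robust control. Consider independent time-varying perturbations that are bounded in a single $\ell^s$ norm. The diagonally scaled $\ell^s$ norm of the nominal system is then an exact robustness measure; see [8] for $s=\infty$, [9], [10] for $s=2$, and [11] for general $s$. For influence networks, these tests provide only sufficient conditions. Influence matrices are finite, constant and non-negative, and they obey bounds in all the $\ell^s$ norms at once.

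The main contribution of this paper is an exact answer in terms of the *concentration of influence* $K$, a bound on the column sums of the influence matrices. For an irreducible MiDS matrix shared by all agents, we obtain three results.

1. The best of the scaled $\ell^s$ tests gives the exact threshold for stability on all networks of concentration at most $K$, and also on all undirected ones. The optimal $s$ can lie strictly between $2$ and $\infty$.
2. There is a critical concentration, at most the number of topics, from which the signs in $C$ give no protection in the worst case. Its logarithm is a conditional entropy of the type introduced by Orlitsky and Roche [12].
3. In the stable regime, with susceptibilities at most $\lambda<1$, the largest final opinion among $n$ agents with bounded prejudices is $n^{\theta_*+o(1)}$ in the worst case, for an explicit $\theta_*$.

The construction of the worst networks borrows the idea of *catalytic majorization* from quantum information theory [13], [14]. There, inequalities between all $\ell^s$ norms of two vectors are turned into a majorization by tensoring with a third vector. Here the vectors must themselves be found, and they are linked across topics by $C$. We prove the version that we need directly.

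The paper is organized as follows. Section II fixes the notation and Section III describes the model. Sections IV–VI state the three results, and Section VII gives examples. The proofs are in Section VIII, except for the constructions of undirected networks, which are in the Appendix. Section IX concludes.

## II. Preliminaries and Notation

Agents are indexed by $i,j\in\{1,\dots,n\}$ and topics by $p,q\in\{1,\dots,m\}$. For $1\le s\le\infty$, the symbol $\|\cdot\|_s$ denotes the $\ell^s$ norm and the matrix norm it induces. We put $1/\infty=0$. The spectral radius is $\rho(\cdot)$, and $|C|=(|c_{pq}|)$.

A matrix $C\in\mathbb R^{m\times m}$ is *irreducible* if $C\neq0$ and the directed graph of its non-zero entries is strongly connected. Its *scaled norms* are
$$\nu_s(C)=\inf_D\|DCD^{-1}\|_s ,$$
where $D$ runs over diagonal matrices with positive diagonal entries.

**Lemma 1.** *Let $C$ be irreducible. Then $\nu_s(C)\ge\rho(C)$ and $\nu_\infty(C)=\rho(|C|)$. The function $\theta\mapsto\nu_{1/\theta}(C)$ is positive, continuous and log-convex on $[0,1]$.*

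*Proof.* An induced norm dominates the spectral radius. The value of $\nu_\infty$ is given by the Collatz–Wielandt formula [15]. Positivity and continuity follow from the inequality $\|\cdot\|_s\le m^{|1/s-1/t|}\|\cdot\|_t$ for $m\times m$ matrices. Log-convexity is the Riesz–Thorin theorem with change of weights [16]. That theorem applies because a real matrix has the same $\ell^s\to\ell^s$ norm over $\mathbb R$ and over $\mathbb C$. ∎

A *profile* is a real matrix $X$ with $m$ columns and any finite number of rows. Its $i$th row, regarded as a vector in $\mathbb R^m$, is $x_i$, and its $p$th column is $x^p$.

## III. The FJ Model with Topic-Specific Networks

Let $W_1,\dots,W_m$ be row-stochastic $n\times n$ matrices, let $0\le\Lambda\le I$ be diagonal, and let $U$ be the profile of prejudices. Each agent averages the opinions on topic $q$ according to $W_q$ and then applies $C$ to the resulting vector:
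$$x^p(k+1)=\Lambda\sum_{q=1}^m c_{pq}W_q\,x^q(k)+(I-\Lambda)u^p,\qquad x^p(0)=u^p. \tag{1}$$
For $W_1=\dots=W_m$ this is the model of [2]. The interaction term has the same form as in [7], but $C$ may have negative entries.

The system matrix of (1) is $(I_m\otimes\Lambda)\mathcal A$, where
$$\mathcal A=(c_{pq}W_q)_{p,q=1}^m$$
acts on a profile through its stacked columns. The model is *stable* if its system matrix has spectral radius less than one. The opinions then converge to the unique equilibrium $X'$.

**Example 1.** Let $\Lambda=0.9I$ and $C=0.6J$, where
$$J=\begin{bmatrix}1&-1\\1&1\end{bmatrix}.$$
On any common network the model is stable, with spectral radius $0.54\sqrt2\approx0.76$.

Now take four agents. On topic 1, agents 1 and 2 listen only to agent 1, while agents 3 and 4 listen only to agent 3. On topic 2, agents 2 and 3 listen only to agent 2, while agents 4 and 1 listen only to agent 4. Averaging turns the opinions
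$$(1,0),\ (0,1),\ (-1,0),\ (0,-1)$$
into $(1,-1),(1,1),(-1,1),(-1,-1)$, and $J$ maps these to twice the original opinions. The system matrix therefore has the eigenvalue $1.08$.

The $j$th column sum of $W_q$ is the total weight that the group accords to agent $j$ on topic $q$. In Example 1 these sums reach $2$.

**Definition 1 (Concentration).** Let $K\ge1$. A *$K$-network* is a tuple $(W_1,\dots,W_m)$ of row-stochastic matrices of equal size whose column sums are at most $K$. It is *undirected* if each $W_q$ is obtained by normalizing the rows of a symmetric non-negative matrix whose graph is connected.

Thus $K=1$ means that all the $W_q$ are doubly stochastic.

**Definition 2 (Worst-case radius).** The number $R_K(C)$ is the supremum of $\rho(\mathcal A)$ over all $K$-networks, with any number of agents.

## IV. Stability of the Model

The following theorem is the main result.

**Theorem 1 (Worst-case radius).** *Let $C$ be irreducible and $K\ge1$. Then*
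$$R_K(C)=\min_{2\le s\le\infty}K^{1/s}\,\nu_s(C). \tag{2}$$
*Every $\gamma\in(0,R_K(C))$ is an eigenvalue of $\mathcal A$ for some $K$-network. The supremum defining $R_K(C)$ is unchanged if only undirected $K$-networks are admitted. For $K=1$, it equals $\nu_2(C)$, and symmetric matrices $W_q$ suffice.*

If $C$ is reducible, its Frobenius normal form makes $\mathcal A$ block triangular. Hence $R_K(C)$ is the maximum of (2) over the irreducible diagonal blocks, and is zero if there are none.

**Corollary 1 (Stability).** *Let $C$ be any real $m\times m$ matrix and $0<\lambda\le1$. If $\lambda R_K(C)<1$, then (1) is stable for every $K$-network and every $\Lambda\le\lambda I$. If $\lambda R_K(C)>1$, then (1) with $\Lambda=\lambda I$ is exponentially unstable on some undirected $K$-network.*

*Proof.* It suffices to consider the irreducible blocks. The first claim follows from (2) and the norm estimate of Lemma 2 below. The second follows from Theorem 1. ∎

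Theorem 1 also shows when the threshold $\lambda\rho(C)=1$ of [2] remains correct.

**Corollary 2.** *Let $C$ be irreducible and $K>1$. Then $R_K(C)=\rho(C)$ if and only if $\rho(C)=\rho(|C|)$.*

*Proof.* By (2) and Lemma 1, $\rho(C)\le R_K(C)\le\rho(|C|)$, which gives sufficiency. For finite $s$ we have $K^{1/s}\nu_s(C)>\rho(C)$. So the minimum in (2) can equal $\rho(C)$ only at $s=\infty$. ∎

When $|C|$ is primitive, Wielandt's theorem [15] shows that this condition means that $C$ or $-C$ becomes non-negative after the scales of some topics are reversed. The numerical examples in [2] all have this property. For every other $C$ with primitive $|C|$, any $K>1$ strictly lowers the threshold for $\lambda$.

**Remark 1 (Switching networks).** If $C$ is irreducible and $\lambda R_K(C)<1$, Lemma 2 gives one norm in which all admissible system matrices are uniform contractions. Exponential stability therefore persists when the $K$-network and $\Lambda\le\lambda I$ vary arbitrarily in time. Constant networks already determine the threshold for switching ones.

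## V. The Critical Concentration of Influence

As $K$ increases, $R_K(C)$ grows from $\nu_2(C)$ and stays bounded by $\rho(|C|)$. We now determine when it reaches this bound.

Let $C$ be irreducible and let $r>0$ be a right Perron vector of $|C|$. The matrix
$$Q_{pq}=\frac{|c_{pq}|\,r_q}{\rho(|C|)\,r_p}$$
defines an irreducible Markov chain on the topics. Denote its stationary distribution by $\pi$ and its entropy rate by $h=-\sum_{p,q}\pi_pQ_{pq}\log Q_{pq}$.

**Definition 3 (Critical concentration).** A sign vector $\sigma\in\{\pm1\}^m$ *fits* topic $p$ if no two of the numbers $c_{p1}\sigma_1,\dots,c_{pm}\sigma_m$ have opposite signs. Let $\Sigma_p$ be the set of such vectors. For probability distributions $\tau_1,\dots,\tau_m$ on $\{\pm1\}^m$, put
$$P_p(\tau)=\sum_{\sigma\in\Sigma_p}\prod_q\tau_q(\sigma)^{Q_{pq}},$$
with $0^0=1$. The *critical concentration* $K_*$ is defined by
$$\frac1{K_*}=\max_\tau\prod_pP_p(\tau)^{\pi_p}. \tag{3}$$

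The objective in (3) is concave, so $K_*$ is found by convex optimization.

**Theorem 2 (Critical concentration).** *Let $C$ be irreducible. Then $R_K(C)=\rho(|C|)$ if and only if $K\ge K_*$. Moreover,*
$$\nu_s(C)\ge\rho(|C|)\,K_*^{-1/s}\qquad(1\le s\le\infty), \tag{4}$$
*and $1\le K_*\le e^h\le m$. If the sets $\Sigma_p$ are pairwise disjoint, then $K_*=e^h$.*

**Remark 2 (Entropy interpretation).** Problem (3) is the variational formula of Harangi, Niu and Bai [17, Theorem 4 and Section II-A] for the conditional entropy of Orlitsky and Roche [12]. The role of independent sets is played by the sets of topics fitted by one sign vector. Thus $\log K_*$ is the minimum of the conditional mutual information $I(\mathbf p;\boldsymbol\sigma\mid\mathbf q)$. Here $(\mathbf p,\mathbf q)$ has the law $\pi_pQ_{pq}$, and $\boldsymbol\sigma\in\Sigma_{\mathbf p}$ is conditionally independent of $\mathbf q$ given $\mathbf p$. The proofs use only (3).

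## VI. The Size of the Final Opinions

Suppose that all prejudices lie in $[-1,1]$ and $\Lambda\le\lambda I$. On a common network with $\lambda\rho(C)<1$, the final opinions are bounded by $\sum_k\lambda^k\|C^k\|_\infty$, whatever the size of the group. With topic-specific networks, stability no longer gives a bound independent of $n$.

Let $M_n$ be the supremum of $\max_i\|x_i'\|_\infty$ over all $K$-networks with $n$ agents, all $\Lambda\le\lambda I$ and all prejudices in $[-1,1]$.

**Theorem 3 (Extreme opinions).** *Let $C$ be irreducible, $0<\lambda<1$ and $\lambda R_K(C)<1$. Then*
$$\lim_{n\to\infty}\frac{\log M_n}{\log n}=\theta_*:=\inf\{\theta\in[0,\tfrac12]:\ \lambda K^{\theta}\nu_{1/\theta}(C)<1\}.$$
*One has $\theta_*<\frac12$, and $\theta_*>0$ if and only if $\lambda\rho(|C|)>1$.*

For irreducible $C$ and $\lambda<1$ there are thus three regimes.

| Susceptibility bound | Behavior over all $K$-networks |
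|---|---|
| $\lambda<1/\nu_\infty(C)$ | stable, with final opinions bounded uniformly in $n$ |
| $1/\nu_\infty(C)<\lambda<1/R_K(C)$ | stable, with final opinions as large as $n^{\theta_*+o(1)}$ |
| $\lambda>1/R_K(C)$ | unstable on some network |

By Theorem 2, the two thresholds differ exactly when $K<K_*$.

## VII. Examples

**Example 2 (Hadamard matrices).** Let $C$ be an $m\times m$ Hadamard matrix, $m\ge2$. Each $\Sigma_p$ consists of the $p$th row and its negative, and $Q_{pq}=1/m$. Hence $K_*=m$. Inequality (4), log-convexity and $\|C\|_2=\sqrt m$ give $\nu_s(C)=m^{1-1/s}$ for $s\ge2$. Therefore
$$R_K(C)=\sqrt{m\min(K,m)},\qquad\text{whereas}\qquad\rho(C)=\sqrt m .$$

In Example 1, the threshold concentration is $K=1/(2\cdot0.54^2)\approx1.71$. Below it, $\theta_*=\log1.08/\log(2/K)$. Even doubly stochastic networks can produce final opinions of size about $n^{0.11}$.

**Example 3 (An intermediate exponent).** Changing one sign in a MiDS matrix of [2] gives
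$$C=\begin{bmatrix}0.8&-0.2\\0.3&0.7\end{bmatrix},\qquad\rho(C)\approx0.787,\quad\rho(|C|)=1 .$$
The optimal scaling for $s=2$ equalizes the moduli of the off-diagonal entries, so $\nu_2(C)=(\sqrt{2.49}+0.1)/2\approx0.839$. The sets $\Sigma_1,\Sigma_2$ are disjoint and $\pi=(0.6,0.4)$, so $K_*=e^h\approx1.724$.

For $1.43\le K\le1.72$, we have $\sqrt K\nu_2(C)>1$ and $\nu_\infty(C)=1$. Neither of these two tests proves stability for $\Lambda=I$. Yet $R_K(C)<1$ by Theorem 2, so the model is stable on every $K$-network. The minimum in (2) is attained only for $2<s<\infty$.

**Example 4 (Arbitrarily weak coupling).** Let $K=\sqrt2$ and $C_0=\operatorname{diag}(1,\,2^{-3/4}J)\in\mathbb R^{3\times3}$. By Example 2, both blocks have worst-case radius $1$, so $R_K(C_0)=1$.

Let $C$ be any irreducible matrix with the same diagonal blocks. Passing to a principal submatrix does not increase $\nu_s$, and hence
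$$R_K(C)\ge\min_{0\le\theta\le1/2}2^{\theta/2}\max(1,2^{1/4-\theta})=2^{1/8}\approx1.09 .$$
For $\Lambda=0.95I$, the uncoupled system is stable on every $K$-network. Any two-way logical coupling, however weak, makes it unstable on some $K$-network. The reason is that the two blocks have no exponent $s$ at which both pass the test.

## VIII. Proofs

Throughout this section and the Appendix, $C$ is irreducible and $\nu_s=\nu_s(C)$. We start with the upper estimate. Let $\|X\|_{s,D}$ be the $\ell^s$ norm of all the entries of $XD$.

**Lemma 2.** *For every $K$-network and every $\Lambda\le\lambda I$, the norm of the system matrix with respect to $\|\cdot\|_{s,D}$ is at most $\lambda K^{1/s}\|DCD^{-1}\|_s$.*

*Proof.* For $s<\infty$, Jensen's inequality gives
$$\|W_qz\|_s^s\le\sum_{i,j}(W_q)_{ij}|z_j|^s\le K\|z\|_s^s .$$
Also $\|W_q\|_\infty=1$. So averaging, which acts on each column separately, has norm at most $K^{1/s}$. The subsequent multiplication of the $i$th row by $\lambda_{ii}C$, for all $i$, has norm at most $\lambda\|DCD^{-1}\|_s$. ∎

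For the lower estimates, we choose an eigenvector first and build the network afterwards. Given a profile $Y$, we always write $V=YC^\top$, so that $v_i=Cy_i$ and $v^p=\sum_qc_{pq}y^q$. Then
$$W_qv^q=\gamma y^q\ \text{ for all }q\quad\Longrightarrow\quad\mathcal AV=\gamma V. \tag{5}$$

The next lemma is a static form of the separation argument used in robust control [9]–[11].

**Lemma 3.** *Let $1\le s\le\infty$ and $0<\gamma<\nu_s$. There is a profile $Y$ such that $\|v^p\|_s>\gamma\|y^p\|_s$ for all $p$.*

*Proof.* For $s=\infty$, take $m$ rows with $y_i^q=r_q\operatorname{sign}c_{iq}$. Then $v_p^p=\rho(|C|)r_p$ and $\|y^p\|_\infty\le r_p$.

Let $s<\infty$. The vectors $(\|v^p\|_s^s-\gamma^s\|y^p\|_s^s)_{p=1}^m$ form a convex cone, because profiles can be rescaled and stacked. Suppose that this cone misses the open positive orthant. Separation gives a non-zero vector $d\ge0$ such that
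$$\sum_pd_p|(Cy)_p|^s\le\gamma^s\sum_pd_p|y_p|^s\qquad\text{for all }y\in\mathbb R^m .$$
If $d_q=0$, substituting the $q$th coordinate vector shows that $d_p=0$ whenever $c_{pq}\ne0$. Irreducibility would then force $d=0$. Hence $d>0$, and $D=\operatorname{diag}(d_p^{1/s})$ gives $\nu_s\le\gamma$, a contradiction. ∎

The profile in Lemma 3 depends on $s$, whereas (5) imposes inequalities for all $s$ on a single profile. To combine different profiles, we encode them by Laurent polynomials. Given $K$, $\gamma>0$ and a base $b>1$, put
$$F_p[Y](z)=K\sum_{i:\,v_i^p\ne0}z^{\lfloor\log_b|v_i^p|\rfloor}-\sum_{i:\,y_i^p\neq0}z^{\lceil\log_b(\gamma|y_i^p|)\rceil}.$$
Stacking profiles adds these polynomials, and replacing $Y$ by $b^kY$, $k\in\mathbb Z$, multiplies them by $z^k$. Consequently, if $Y_j$ are finitely many profiles and $Z_j$ are polynomials with non-negative integer coefficients, there is one profile $Y$ with
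$$F_p[Y]=\sum_jZ_j\,F_p[Y_j]\qquad\text{for all }p. \tag{6}$$

We use the following theorem of Poincaré and Pólya [18, Section 2.24]: if a real Laurent polynomial $G$ is positive on $(0,\infty)$, then $(1+z)^NG$ has non-negative coefficients for all large $N$. Polynomial multipliers of this kind were used to construct catalysts in [14].

**Lemma 4.** *Let $1\le s_0<\infty$, and suppose that $0<\gamma<K^{1/s}\nu_s$ for all $s\in[s_0,\infty]$. There exist $b>1$ and a profile $Y$, with all $v^p\ne0$, such that*
$$F_p[Y]=(1-B/z)\,G_p+H_p,\qquad B=b^{s_0}, \tag{7}$$
*where $G_p,H_p$ are non-zero Laurent polynomials with non-negative coefficients.*

*Proof.* By Lemma 1 and compactness, we can choose $b>1$ with $b^2\gamma<K^{1/s}\nu_s$ on $[s_0,\infty]$.

*Step 1: positivity at each point.* Let $z=b^s$ with $s_0\le s<\infty$. Lemma 3 gives a profile with $K\|v^p\|_s^s>b^{2s}\gamma^s\|y^p\|_s^s$ for all $p$. For this profile,
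$$F_p[Y](b^s)\ge Kb^{-s}\|v^p\|_s^s-b^s\gamma^s\|y^p\|_s^s>0 .$$
Lemma 3 also gives a profile $Y_0$ with $\|v^p\|_\infty>b^2\gamma\|y^p\|_\infty$ for all $p$. The highest power in $F_p[Y_0]$, say $z^{e_p}$, then occurs only in the first sum. So all the $F_p[Y_0]$ have positive leading coefficients and are positive for large $z$.

By compactness, there are finitely many profiles $Y_0,\dots,Y_l$ such that, at every $z\ge B$, one of them has all its $m$ polynomials positive.

*Step 2: positivity on the whole half-line.* Multiply $Y_1,\dots,Y_l$ by a negative power of $b$, so that all powers in $F_p[Y_j]$, $j\ge1$, are below $e_p$. The functions $f_{jp}=z^{-e_p}F_p[Y_j]$, $0\le j\le l$, are then continuous on the compact interval $[B,\infty]$, and $f_{0p}(\infty)>0$. With $g_j=\max(0,\min_pf_{jp})$, we have
$$\sum_jg_jf_{jp}\ge\sum_jg_j^2>0\qquad\text{on }[B,\infty].$$

Extend $g_j$ to $[0,B]$ by the constant $g_j(B)$. Its Bernstein polynomials in the variable $z/(1+z)$ converge to it uniformly on $[0,\infty]$. They have the form $(1+z)^{-N}Z_j(z)$, where $Z_j$ has non-negative coefficients and degree at most $N$. For large $N$, therefore,
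$$(1+z)^{-N}\sum_jZ_jf_{jp}>0\qquad\text{on }[B,\infty]\text{ for all }p .$$
This inequality survives a small perturbation that makes the coefficients non-negative rationals. Clearing denominators and using (6), we obtain a profile $Y'$ with all $F_p[Y']$ positive on $[B,\infty)$.

*Step 3: positivity of the coefficients.* Fix $p$ and write $F=F_p[Y']$. Choose $B'\in(0,B)$ such that $F>0$ on $[B',\infty)$. The function $zF'(z)/F(z)$ is bounded there. Hence, for a large integer $L$, the function $\varphi(z)=(z/B)^LF(z)$ has positive derivative on $[B',\infty)$. Increasing $L$ also ensures that $\varphi<F(B)=\varphi(B)$ on $(0,B']$. Put
$$H=F(B)(B/z)^L,\qquad G=\frac{F-H}{1-B/z}=(B/z)^L\,\frac{\varphi(z)-\varphi(B)}{1-B/z}.$$
Then $G$ is a Laurent polynomial that is positive on $(0,\infty)$.

Choose $N$ so that $(1+z)^NG$ has non-negative coefficients for every $p$. By (6), there is a profile with $F_p[Y]=(1+z)^NF_p[Y']$, and it satisfies (7). Finally, $F_p[Y](B)>0$ implies $v^p\ne0$. ∎

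We now turn coefficient inequalities into influence weights. Call a real square matrix *$K$-admissible* if its absolute row sums are at most $1$ and its absolute column sums are at most $K$.

**Lemma 5.** *Let $F_p[Y]=\sum_kf_kz^k$ and $\ell_0\in\mathbb Z$. Suppose that*
$$\sum_{k\ge\ell}f_kb^k\ge0\qquad\text{for all }\ell>\ell_0. \tag{8}$$
*Let $\hat y^p$ be obtained from $y^p$ by replacing with zero the entries for which $\gamma|y_i^p|\le b^{\ell_0}$. Then $Sv^p=\gamma\hat y^p$ for some $K$-admissible matrix $S$.*

*Proof.* Omit the index $p$. For $v_j\ne0$, let $\alpha_j$ be $|v_j|$ rounded down to a power of $b$. For $\hat y_i\neq0$, let $\beta_i$ be $\gamma|y_i|$ rounded up to a power of $b$. Condition (8) says that
$$\sum_{i:\,\beta_i\ge b^\ell}\beta_i\le K\sum_{j:\,\alpha_j\ge b^\ell}\alpha_j\qquad(\ell>\ell_0).$$

Give $j$ the supply $K\alpha_j$ and $i$ the demand $\beta_i$. Serve the demands in decreasing order, using for $i$ only suppliers with $\alpha_j\ge\beta_i$. All earlier demands are at least $\beta_i$, so the displayed inequality with $b^\ell=\beta_i$ shows that enough supply remains.

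Let $\phi_{ij}$ be the amount sent from $j$ to $i$. Set
$$S_{ij}=\frac{\phi_{ij}}{\beta_i}\cdot\frac{\gamma y_i}{v_j}$$
when $\phi_{ij}>0$, and $S_{ij}=0$ otherwise. Then $Sv=\gamma\hat y$, and the non-zero entries satisfy $|S_{ij}|\le\phi_{ij}/\alpha_j\le\phi_{ij}/\beta_i$. The first bound controls the column sums and the second controls the row sums. ∎

Negative weights are removed by doubling the agents, as in the lifting of signed networks [19]. Write $S^+$ and $S^-$ for the entrywise positive and negative parts of $S$.

**Lemma 6.** *For every $K$-admissible $S$ there is a row-stochastic $W$, with column sums at most $K$, such that $W\binom{z}{-z}=\binom{Sz}{-Sz}$ for all $z$.*

*Proof.* Let $\delta_i=1-\sum_j|S_{ij}|$ and $\eta_j=K-\sum_i|S_{ij}|$. Since $K\ge1$, we have $\sum_j\eta_j\ge\sum_i\delta_i$. Put $E=\delta\eta^\top/\sum_j\eta_j$, or $E=0$ if the denominator vanishes. Then $|S|+E$ is row-stochastic with column sums at most $K$, and we can take
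$$W=\begin{bmatrix}S^++E/2&S^-+E/2\\S^-+E/2&S^++E/2\end{bmatrix}.\qquad∎$$

*Proof of Theorem 1.* Put $\Phi_K=\min_{1\le s\le\infty}K^{1/s}\nu_s$. Lemma 2 gives $R_K(C)\le\Phi_K$.

Let $0<\gamma<\Phi_K$ and apply Lemma 4 with $s_0=1$, so that $B=b$. Each $F_p[Y]$ is a non-negative combination of the polynomials $z^k$ and $z^k-bz^{k-1}$. These satisfy (8) for every $\ell$. Lemma 5, with $\ell_0$ so small that $\hat y^p=y^p$ for all $p$, gives $K$-admissible matrices with
$$S_qv^q=\gamma y^q,\qquad v^q\ne0\qquad(q=1,\dots,m). \tag{9}$$
By Lemma 6 and (5), the profile $\binom{V}{-V}$ is an eigenvector of $\mathcal A$, with eigenvalue $\gamma$, for a $K$-network. Thus $R_K(C)=\Phi_K$.

Lemma 7 in the Appendix realizes every $\gamma\in(0,\nu_2)$ with symmetric stochastic matrices. Lemma 2 with $K=1$ then gives $\nu_2\le\nu_s$ for all $s$. Hence exponents $s<2$ may be dropped from the minimum. This proves (2) and the claims for $K=1$. Lemma 8 gives the claim on undirected networks for $K>1$. ∎

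*Proof of Theorem 2.* Replace $C$ by $\rho(|C|)^{-1}\operatorname{diag}(r)^{-1}C\operatorname{diag}(r)$. This preserves $K_*$ and divides every $\nu_s$, and hence $R_K$, by $\rho(|C|)$. So we may assume that $|C|=Q$.

*Sufficiency.* Fix $s<\infty$, a scaling $D$ and distributions $\tau_q$. Put $a_q=\pi_q/D_{qq}^s$. Consider the profile with one row for each sign vector:
$$y_\sigma^q=\sigma_q\,(a_q\tau_q(\sigma))^{1/s}.$$
It has $\|Y\|_{s,D}=1$. For $\sigma\in\Sigma_p$ there is no cancellation in $v_\sigma^p$, so the inequality of arithmetic and geometric means gives
$$|v^p_\sigma|^s\ge\prod_q(a_q\tau_q(\sigma))^{Q_{pq}}.$$
Summing over $\sigma$ and applying the same inequality with weights $\pi$, we get
$$\|DCD^{-1}\|_s^s\ge\|V\|_{s,D}^s\ge\sum_p\pi_p\frac{P_p(\tau)}{a_p}\prod_qa_q^{Q_{pq}}\ge\prod_pP_p(\tau)^{\pi_p}.$$
In the last step the factors $a_q$ cancel because $\pi^\top Q=\pi^\top$. This proves (4). By (2), $K\ge K_*$ implies $R_K(C)=1$.

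*Necessity.* Suppose that $R_K(C)=1$, and fix $0<\kappa<1/K$. Then $\nu_s^s>\kappa$ for every finite $s\ge2$. Lemma 3 gives a profile, depending on $s$, with
$$\|v^p\|_s^s>\kappa a_p,\qquad\text{where now }\ a_p=t_p^s,\quad t_p=\|y^p\|_s .$$
Normalize it by $\pi^\top t=1$, and let $s\to\infty$.

The triangle inequality gives $Qt\ge\kappa^{1/s}t$. Since $t$ is bounded and $\pi^\top(Qt-t)=0$, it follows that $Qt-t=O(1/s)$. The matrix $Q-I$ is injective on the hyperplane $\pi^\top z=0$, so $t_p=1+O(1/s)$. For large $s$, the numbers $a_p$ therefore lie between two positive constants.

Next, let $y\in\mathbb R^m$ have the sign vector $\sigma$, with zeros counted as positive. We claim that
$$|(Cy)_p|^s\le\mathbf 1_{\{\sigma\in\Sigma_p\}}\prod_q|y_q|^{sQ_{pq}}+\varepsilon_s\|y\|_\infty^s, \tag{10}$$
where $\varepsilon_s\to0$ does not depend on $y$. By homogeneity, assume that $\|y\|_\infty=1$.

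- If $\sigma\notin\Sigma_p$, then $(Cy)_p$ is a difference of two numbers in $[0,1-\delta]$, where $\delta$ is the least positive entry of $Q$. The left side of (10) is at most $(1-\delta)^s$.
- If $\sigma\in\Sigma_p$, the left side is $(\sum_qQ_{pq}z_q^{1/s})^s$ with $z_q=|y_q|^s$. As functions of $z\in[0,1]^m$, these power means decrease to $\prod_qz_q^{Q_{pq}}$. The convergence is uniform by Dini's theorem.

This proves (10).

Let $\tau_q(\sigma)$ be the fraction of $a_q=\sum_i|y_i^q|^s$ contributed by the rows with sign vector $\sigma$. Sum (10) over all rows, applying Hölder's inequality within each sign class. The result is
$$\kappa a_p\le P_p(\tau)\prod_qa_q^{Q_{pq}}+\varepsilon_s\sum_qa_q .$$
The last term is $o(a_p)$. Move it to the left and take geometric means with weights $\pi$. This gives $\kappa-o(1)\le1/K_*$. Since $\kappa<1/K$ was arbitrary, $K\ge K_*$.

*Bounds on $K_*$.* Hölder's inequality gives
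$$P_p(\tau)\le\prod_q\tau_q(\Sigma_p)^{Q_{pq}}\le1, \tag{11}$$
so $K_*\ge1$. Choose one $\sigma^{(p)}\in\Sigma_p$ for every $p$. Let $\tau_q$ be the law of $\sigma^{(p)}$ when $p$ has probability $\pi_pQ_{pq}/\pi_q$. Then
$$\sum_p\pi_p\log P_p(\tau)\ge\sum_{p,q}\pi_pQ_{pq}\log\frac{\pi_pQ_{pq}}{\pi_q}=-h ,$$
so $K_*\le e^h\le m$. If the sets $\Sigma_p$ are disjoint, then $\sum_p\tau_q(\Sigma_p)\le1$ for every choice of $\tau$. By (11) and Gibbs' inequality, the value $-h$ cannot be exceeded. ∎

*Proof of Theorem 3.* Put $\psi(\theta)=\lambda K^\theta\nu_{1/\theta}$. This function is continuous and log-convex. It satisfies $\psi(0)=\lambda\rho(|C|)$ and, by (2), takes a value below $1$ on $[0,\frac12]$. The last two claims of the theorem follow. Convexity also shows that $\psi>1$ on $[0,\theta_*)$.

*Upper bound.* Suppose that $\psi(\theta)<1$ and let $s=1/\theta$. By Lemma 2, there are $D$ and $\kappa<1$ such that every admissible system matrix has norm at most $\kappa$ with respect to $\|\cdot\|_{s,D}$. Then
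$$\|X'\|_{s,D}\le\frac{\|U\|_{s,D}}{1-\kappa}=O(n^\theta),$$
so $M_n=O(n^\theta)$. Taking $\Lambda=0$ shows that $M_n\ge1$, which settles the case $\theta_*=0$.

*Lower bound.* Let $0<\theta<\theta_*$. Lemma 4 applies with $\gamma=1/\lambda$ and $s_0=1/\theta$. Fix the resulting $b$, $B$ and $Y$. For an integer $T\ge1$, define
$$n_T=1,\qquad n_k=\lceil Bn_{k+1}\rceil\quad(0\le k<T),\qquad Z_T=\sum_{k=0}^Tn_kz^k .$$
Let $Y_T$ consist of $n_k$ copies of $b^kY$ for each $k$. It has $O(B^T)$ rows. The profile $V_T=Y_TC^\top$ has an entry of modulus at least $cb^T$, where $c>0$ is independent of $T$.

The only negative coefficient of $(1-B/z)Z_T$ is that of $z^{-1}$. By (7),
$$F_p[Y_T]=(1-B/z)Z_TG_p+Z_TH_p .$$
Let $\ell_0$ be the highest power occurring in any $G_p$; it does not depend on $T$. All coefficients of $F_p[Y_T]$ at powers above $\ell_0$ are non-negative.

Apply Lemmas 5 and 6 to $Y_T$, and let $\hat Y_T$ be the truncated profile. They give a $K$-network on which $X=\binom{V_T}{-V_T}$ satisfies
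$$X-\lambda\mathcal AX=\binom{(Y_T-\hat Y_T)C^\top}{-(Y_T-\hat Y_T)C^\top}.$$
The entries of $Y_T-\hat Y_T$ have modulus at most $\lambda b^{\ell_0}$. Hence $X$ is an equilibrium of (1) with $\Lambda=\lambda I$, for prejudices bounded independently of $T$. By Corollary 1, it is the profile of final opinions.

After rescaling the prejudices into $[-1,1]$, we have $O(B^T)$ agents and a final opinion of order $b^T=(B^T)^\theta$. Adding isolated agents shows that $M_n$ is non-decreasing. Therefore $M_n\ge c'n^\theta$ for some $c'>0$ and all large $n$. Letting $\theta\uparrow\theta_*$ completes the proof. ∎

## IX. Conclusion

When interdependent topics are discussed over different networks, the spectral radius of the MiDS matrix no longer governs stability in general. For an irreducible MiDS matrix and a bound on the concentration of influence, we have found the quantity that replaces it in the worst case. We have also found the concentration at which signs cease to help, and the growth exponent of the most extreme final opinion.

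These results concern groups of unrestricted size. The proofs do not estimate how many agents are needed to come close to $R_K(C)$, and they do not decide the boundary case $\lambda R_K(C)=1$. They also leave open the threshold under the additional requirement that susceptibilities be tied to self-weights, as in the original FJ model.

## Appendix: Undirected Networks

The first construction is a finite analogue of the Mehler operator, which associates a Markov operator on Gaussian space with a linear contraction. We use the existence of spherical designs [20]: for all $N\ge2$ and $L\ge1$, there are finitely many points on the unit sphere of $\mathbb R^N$ over which every polynomial of degree at most $L+1$ has the same average as over the whole sphere.

**Lemma 7.** *If $0<\gamma<\nu_2$, then $\gamma$ is an eigenvalue of $\mathcal A$ for some symmetric stochastic matrices $W_q$ with positive entries.*

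*Proof.* Take a profile $Y$ from Lemma 3 with $s=2$. Adding a zero row if necessary, assume that it has $N\ge2$ rows.

Let $d\eta$ be the uniform probability measure on the unit sphere of $\mathbb R^N$. Let $\chi(t)=c_L(1+t)^L$, normalized so that $\int\chi(\xi^\top\eta)\,d\eta=1$ for unit vectors $\xi$. Rotational symmetry gives
$$\int\chi(\xi^\top\eta)\,\eta\,d\eta=a_L\xi .$$
The kernel concentrates at $\eta=\xi$, so $a_L\to1$ as $L\to\infty$. Fix $L\ge1$ with $a_L\|v^q\|_2>\gamma\|y^q\|_2$ for all $q$. There are numbers $t_q\in[0,1)$ and symmetric orthogonal matrices $O_q$, each a reflection or the identity, such that $t_qa_LO_qv^q=\gamma y^q$.

Let $\xi_1,\dots,\xi_n$ be a design as above, and let $\Xi$ be the matrix with these rows. Define
$$(W_q)_{ij}=\frac{t_q\,\chi(\xi_i^\top O_q\xi_j)+1-t_q}{n}.$$
These matrices are symmetric and positive. By the design property they are stochastic, and $W_q\Xi=t_qa_L\Xi O_q$. Hence $W_q\Xi v^q=\gamma\,\Xi y^q$. Also $\Xi^\top\Xi=(n/N)I$, so $\Xi V\ne0$. Now apply (5) to the profile $\Xi Y$. ∎

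**Lemma 8.** *If $K>1$, the supremum of $\rho(\mathcal A)$ over undirected $K$-networks is at least $\Phi_K$.*

*Proof.* Let $0<\gamma<\Phi_K$. Since $\Phi_K$ is continuous in $K$, we can choose $K'\in(1,K)$ and $\gamma'\in(\gamma,\Phi_{K'})$. Put $\beta=\gamma/\gamma'<1$. By (9), there are a profile $Y$ with $n$ rows and $K'$-admissible matrices with $S_qv^q=\gamma'y^q$ and $v^q\ne0$.

*Step 1: removing cycles.* Choose $T\ge1$ with $\beta+n\beta^{T+1}\le1$. Stack the profiles $\beta^tY$, $0\le t\le T$, into a profile $\tilde Y$ with rows indexed by $(i,t)$. For each topic $q$, let $j_q$ maximize $|v_j^q|$. Then $\gamma|y_i^q|\le\beta|v^q_{j_q}|$ for all $i$. Define $\tilde S_q$ by the following entries, all others being zero.

- Row $(j_q,0)$ has the diagonal entry $\gamma y^q_{j_q}/v^q_{j_q}$.
- Every other row $(i,t)$ with $t<T$ has the entries $(S_q)_{ij}$ in the columns $(j,t+1)$.
- Row $(i,T)$ has the entry $\gamma\beta^Ty_i^q/v^q_{j_q}$ in column $(j_q,0)$.

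Then $\tilde S_q$ is $K'$-admissible and $\tilde S_q\tilde v^q=\gamma\tilde y^q$. Its graph has no cycle, except possibly a loop at $(j_q,0)$.

*Step 2: making the matrices stochastic.* Pass to the profile $\binom{\tilde Y}{-\tilde Y}$ and the matrices
$$\begin{bmatrix}\tilde S_q^+&\tilde S_q^-\\\tilde S_q^-&\tilde S_q^+\end{bmatrix}.$$
Add at least $2n(T+1)/(K'-1)$ new agents, with zero rows in the profile and self-weight $1$ on every topic. Divide the missing weight of each old row equally among them.

This gives a $K'$-network for which $\gamma$ is an eigenvalue of $\mathcal A$, by (5). After a permutation depending on $q$, each $W_q$ is block upper triangular with symmetric diagonal blocks of size one or two.

*Step 3: making the ties reciprocal.* Fix $q$ and write $W_q=(w_{ij})$. Let $k(i)\ge1$ be the number of the diagonal block containing $i$. For $\omega>1$, define positive symmetric weights by
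$$a_{ij}=a_{ji}=1+\omega^{k(i)}w_{ij}\qquad\text{whenever }k(i)\le k(j).$$
The definition is consistent because the diagonal blocks are symmetric. As $\omega\to\infty$, we have $\omega^{-k(i)}a_{ij}\to w_{ij}$ for all $i,j$. Thus the row normalization of $(a_{ij})$ converges to $W_q$.

Since $K'<K$, these normalized matrices form an undirected $K$-network for large $\omega$. By continuity of the spectral radius, the supremum in the lemma is at least $\gamma$. Letting $\gamma\uparrow\Phi_K$ completes the proof. ∎
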